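\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hd}{\mathbb{H}^d}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Accelerated Riemannian Federated Learning in Negative Curvature\\ via Majorities of Local Models}
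\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) relies on local training to save communication. In Euclidean space with arbitrarily heterogeneous data, local training is not known to improve the $\sqrt\kappa$ dependence on the condition number that accelerated gradient averaging already attains. In hyperbolic space even this dependence is lost: gradient averaging needs $\widetilde\Omega(\kappa)$ rounds.
This paper shows that local training removes the obstruction. On every Hadamard manifold of pinched negative curvature, one round of local training and $\bigO(\log\kappa)$ rounds of scalar uploads locate the global minimizer to within distance $\bigO(\log\kappa)$. This holds for any dimension, number of agents and heterogeneity. The server aggregates the local models by a weighted majority instead of a mean.
The resulting algorithm, RFedMaj, reaches distance $\epsilon$ in $\bigO(\sqrt\kappa\,(\sqrt{\log\kappa}+\log(1/\epsilon)))$ rounds. For small $\epsilon$ and large dimension, this is optimal among deterministic coordinate-free protocols. In the hyperbolic plane, $\bigO(\log(\kappa/\epsilon))$ rounds suffice.
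We also prove that averaging isometrically transported stochastic gradient streams needs $\Omega(\kappa/\log\kappa)$ rounds, with any polynomial amount of local work. Local models and gradient streams, which are equivalent in Euclidean space, are therefore exponentially far apart in negative curvature.
\end{abstract}

\section{Introduction}\label{sec1}

In federated learning (FL), a server and $N$ agents train a common model while the data stay with the agents. Communication is usually the bottleneck, so each agent does a substantial amount of local training between rounds. Some models take values in a manifold. Hierarchical data, for example, are commonly embedded in hyperbolic space, where Fr\'echet means and structured prediction lead to sums of squared distances.

We consider the problem
\begin{equation}\label{eq:prob}
\min_{x\in\M}\ F(x):=\frac1N\sum_{i=1}^N f_i(x),
\end{equation}
where $\M$ is a $d$-dimensional Hadamard manifold with sectional curvature in $[-b^2,-1]$, and agent $i$ can sample stochastic gradients of $f_i$. Each $f_i$ is $L$-smooth and geodesically $\mu$-strongly convex on the working region, and $\kappa=L/\mu$. The minimizer $x^*$ lies within distance $r$ of the initial point $o$. No similarity between the $f_i$ is assumed. The radius $r$ can be of order $\kappa$. This is the situation for the Fr\'echet mean of hyperbolic data in a ball of radius $r$.

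Two server aggregations (SAs) have been proposed for general manifolds. Li and Ma~\cite{LM23} average the logarithms of the \emph{local models}, that is, of the last local iterates. Huang, Huang, Jawanpuria and Mishra~\cite{HHJM24} average \emph{gradient streams}: each agent transports its local gradients to the broadcast point and uploads their sum. The two SAs agree in Euclidean space. Streams make several local steps tractable, but the contraction factor proved for the resulting method, RFedAGS, is never better than $1-1/\kappa$ per round~\cite[Theorem~3.5]{HHJM24}. A single gradient step achieves the same. This leaves two questions.

\begin{center}
\emph{Can local training reduce the number of rounds on a manifold when the data are heterogeneous?\\ Does it matter whether the agents upload models or streams?}
\end{center}

In negative curvature, the answer to both is yes.

\paragraph{Related works.}
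In Euclidean space, accelerated gradient averaging takes $\bigO(\sqrt\kappa\log(1/\epsilon))$ rounds. Local methods such as ProxSkip~\cite{MMSR22} match this rate. Arjevani and Shamir~\cite{AS15} showed, under a span-type assumption, that unlimited local computation does not improve it. Work on manifolds since~\cite{LM23} covers heterogeneous data and privacy on compact submanifolds~\cite{ZHSJ24,PBG26}, linearly convergent gradient tracking~\cite{SCS26}, and curvature-independent regret for horospherically convex losses~\cite{CSS26}. Proximal splitting~\cite{Bac14} needs no lower curvature bound but uses vanishing step sizes. To our knowledge, no existing guarantee gives $o(\kappa)$ rounds for~\eqref{eq:prob} when $r$ is of order $\kappa$.

There is a known obstruction. Hamilton and Moitra~\cite{HM21}, for noisy gradients, and Criscitiello and Boumal~\cite{CB22}, for exact gradients, proved that $\widetilde\Omega(r)$ gradient queries are necessary, already in the hyperbolic plane. Accelerated Riemannian methods accordingly pay polynomial factors in $r$~\cite{KY22,MRCP23}. For Lipschitz objectives the factor $r$ was recently shown to be tight~\cite{Cri26,WZZ26}.

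The closest positive result is due to Criscitiello and Kim~\cite{CK25}; see also~\cite{Han26}. They localize the minimizer of a single \emph{horospherically} convex function on hyperbolic space with $\bigO(\log r)$ gradients and then solve a local problem. We follow the same two-step plan for geodesically convex functions, where localization by so few gradients is impossible. Ohta~\cite{Oht22} showed that in Gromov hyperbolic spaces a long proximal step on one convex function heads toward its minimizer. In our setting no party can take such a step for $F$. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering\small
\caption{Rounds needed to come within constant distance of $x^*$ in $\Hd$ when $r\asymp\kappa$. The bounds from~\cite{CB22,MRCP23} count oracle calls to $F$, on working regions that differ from ours by constant factors.}\label{tab}
\medskip
\begin{tabular}{lll}
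\toprule
Method & Agents upload & Rounds\\
\midrule
Deterministic first-order methods on $F$~\cite{CB22} & gradients & $\widetilde\Omega(\kappa)$\\
Accelerated proximal method~\cite{MRCP23} & gradients & $\widetilde\bigO(\sqrt{r\kappa})=\widetilde\bigO(\kappa)$ outer steps\\
Stream methods such as RFedAGS (Theorem~\ref{th:stream}) & gradient streams & $\Omega(\kappa/\log\kappa)$\\
\textbf{RFedMaj} (Theorem~\ref{th:main}) & one model, then gradients & $\bigO(\sqrt{\kappa\log\kappa})$\\
\textbf{RFedMaj} with cuts (Theorem~\ref{th:dim}) & one model, then gradients & $\bigO(d\log\kappa)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Challenges.}
To travel a distance $\tau$ toward $x^*$, the server must know the direction up to an angle of at most about $e^{-\tau}$. This causes three difficulties. (i) A gradient does not give the direction so accurately. (ii) A local model gives an accurate direction, but toward the minimizer of $f_i$, which may be at distance of order $r$ from $x^*$. (iii) A mean of directions is deflected far more than $e^{-\tau}$ by even a small group of dissenting agents.

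\paragraph{Contributions.}
\begin{enumerate}
\item We prove a majority principle for sums of convex functions in negative curvature (Lemma~\ref{lem:maj}). Weight each agent by the slope of its objective along its own geodesic from $o$. Then, at every depth up to nearly that of $x^*$, most of the weight lies near the geodesic from $o$ to $x^*$. This localizes $x^*$ in $\bigO(\log r)$ rounds (Theorem~\ref{th:loc}).
\item We obtain the accelerated round complexity with stochastic gradients, and with linear speedup in the statistical term (Theorem~\ref{th:main}). In fixed dimension the complexity is logarithmic (Theorem~\ref{th:dim}). Without strong convexity, the factor $r$ in the Euclidean rate is replaced by logarithms (Theorem~\ref{th:cvx}).
\item We prove that gradient streams cannot achieve these rates (Theorem~\ref{th:stream}), and that the rate $\sqrt\kappa\log(1/\epsilon)$ is optimal among deterministic coordinate-free protocols (Theorem~\ref{th:opt}).
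\end{enumerate}

\paragraph{Notations.}
We write $\Exp$, $\Log$ and $\Gamma_x^y$ for the exponential map, its inverse, and parallel transport along the geodesic from $x$ to $y$. The closed ball is $\Ball(x,\rho)$, and $\Hd$ is hyperbolic space of curvature $-1$. Convexity always means geodesic convexity. Put $\X=\Ball(o,r)$ and $\W=\Ball(o,5r)$, and let $\Pi_\X$ be the projection onto $\X$. The unit direction from $x$ to $y\neq x$ is $u_x(y)=\Log_x(y)/\dist(x,y)$. For $x\ne o$, the \emph{slope}
\[
s_f(x)=\ip{\grad f(x)}{u_x(o)}
\]
is the rate at which $f$ decreases as $x$ moves straight away from $o$. We abbreviate $s_i=s_{f_i}$. The mean of $B$ fresh stochastic gradients of $f_i$ at $x$ is $g_i(x;B)$. A tilde on $\bigO$ or $\Omega$ hides logarithms and powers of $b$.

\section{RFedMaj: Riemannian Federated Learning by Weighted Majority}\label{sec2}

The geometric background is collected in Appendix~\ref{app:A}. The method is stated in Algorithm~\ref{alg}, and its parameters are listed in~\eqref{eq:param}. The length $h$ is of order $\log\kappa$.

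\begin{algorithm}[ht]
\caption{RFedMaj}\label{alg}
\begin{algorithmic}[1]
\Require Initial point $o$, constants $r,\mu,L,b,\sigma$, accuracy $\epsilon\in(0,1)$.
\Statex \textbf{Phase I: local training (one round)}
\State Agent $i$ starts at $o$, takes $K$ steps $x\gets\Pi_\X(\Exp_x(-g_i(x;B_{\rm I})/(2L)))$, and uploads the result $y_i$;
\Statex \textbf{Phase II: localization}
\State $z\gets o$, \ $k_-\gets6$, \ $k_+\gets\max\{7,\lceil r/h\rceil\}$;
\While{$k_+-k_->1$}
\State $k\gets\lfloor(k_-+k_+)/2\rfloor$; the server broadcasts the depth $\tau=kh$;
\State Each agent $i\in I_\tau$ uploads $\hat w_i=\max\{0,\ip{g_i(c_i;B_{\rm II})}{u_{c_i}(o)}\}$;
\If{some $j\in I_\tau$ satisfies~\eqref{MAJ}}
\State The server takes the smallest such $j$ and broadcasts $z'=\gamma_j(\tau-6h)$;
\State It collects $\hat s=\frac1N\sum_{i=1}^N\ip{g_i(z';B_{\rm II})}{u_{z'}(o)}$;
\EndIf
\State \textbf{if} $j$ exists and $\hat s\ge2\mu$ \textbf{then} $k_-\gets k$, $z\gets z'$ (accept) \textbf{else} $k_+\gets k$ (reject);
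\EndWhile
\Statex \textbf{Phase III: acceleration in a small ball}
\State $(x,\rho)\gets(z,12h)$ if $r>12h$, and $(x,\rho)\gets(o,r)$ otherwise;
\While{$\rho>\epsilon$}
\State $x\gets\textsc{Stage}(x,\rho,n_\rho,B_\rho)$, \ $\rho\gets\rho/2$;
\EndWhile
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

\paragraph{An SA based on majorities.}
Let $\gamma_i$ be the unit-speed geodesic from $o$ to the local model $y_i$. For a depth $\tau>0$, define
\begin{equation}\label{eq:weights}
I_\tau=\{i:\dist(o,y_i)>\tau\},\qquad c_i=\gamma_i(\tau),\qquad w_i=\max\{0,s_i(c_i)\}\quad(i\in I_\tau).
\end{equation}
Agent $i$ uploads an estimate $\hat w_i$ of $w_i$. For $i\notin I_\tau$ we put $w_i=\hat w_i=0$. The server selects a checkpoint $c_j$ that has more than half of the weight nearby:
\begin{equation}\label{MAJ}
\sum_{i\in I_\tau:\ \dist(c_i,c_j)\le8h}\hat w_i\;>\;\frac12\sum_{i=1}^N\hat w_i.\tag{MAJ}
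\end{equation}

The reason for these weights is easiest to see in a tree. If a convex function decreases at rate $w$ along one branch, it increases at rate at least $w$ along every other branch. So an agent that has left the path to $x^*$ opposes progress along that path by at least its weight. An agent that is still on the path supports further progress by at most its weight. Since $F$ decreases along the path, the second group outweighs the first. Lemma~\ref{lem:maj} makes this argument rigorous on manifolds, with an error of order $e^{-h}$. The tree picture goes back to the majority rule for medians of trees~\cite{Gol71}. Selecting a ball that holds half of the weight is a device from robust estimation~\cite{NY83}.

The depth of $x^*$ is unknown, so Phase II finds it by bisection. Each candidate is tested by checking that $F$ is still decreasing slightly before the selected checkpoint.

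\paragraph{Acceleration in a small ball.}
The routine $\textsc{Stage}(x,\rho,n,B)$ sets $a=52(1+4b\rho)$ and $v=0$. For $t=a,a+1,\dots,a+n-1$, it spends one round on the update $(x,v)\gets(x^+,v^+)$ given by
\begin{equation}\label{eq:stage}
\begin{gathered}
\beta=\frac t{t+a},\qquad \bar x=\Exp_x(\beta v),\qquad \bar v=\beta\,\Gamma_x^{\bar x}v,\qquad g=\frac1N\sum_{i=1}^Ng_i(\bar x;B),\\
x^+=\Exp_{\bar x}(-\alpha g),\qquad v^+=\Gamma_{\bar x}^{x^+}(\bar v-\alpha g).
\end{gathered}
\end{equation}
It returns the last $x$. If a query point falls outside $\W$, the algorithm stops and we count a failure. This phase is a variant of existing accelerated methods~\cite{AOBL20,KY22}. We analyze it in full because we need to allow noise and to prove that the iterates stay near $x^*$.

\paragraph{Partial participation.}
Suppose that in each round, conditionally on the past, each agent responds with probability at least $p>0$, independently of the sampling noise. This includes the model of~\cite{HHJM24}, and the probabilities may be unknown and vary with time. The server repeats each request until every agent has answered once, which leaves the law of the output unchanged. The wait exceeds $k$ rounds with probability at most $Ne^{-pk}$. Hence the expected number of rounds grows by a factor of at most $1+(1+\log N)/p$. We do not claim that this factor is optimal. Below, rounds are counted under full participation.

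\section{Convergence Analysis}\label{sec3}

The results of this section are proved in Appendix~\ref{app:C}.

\subsection{Assumptions}

\begin{assumption}\label{as1}
$\M$ is a complete, simply connected Riemannian manifold of dimension $d\ge2$, with sectional curvature in $[-b^2,-1]$ for some $b\ge1$.
\end{assumption}

\begin{assumption}\label{as2}
We have $r\ge1$. Each $f_i$ is $C^2$ and satisfies $\mu\,\mathrm{Id}\preceq\Hess f_i\preceq L\,\mathrm{Id}$ on $\W$, with $\mu>0$. There is a point $x^*\in\X$ with $\grad F(x^*)=0$.
\end{assumption}

\begin{assumption}\label{as3}
A stochastic gradient of $f_i$ at any $x\in\W$ has mean $\grad f_i(x)$ and mean squared error at most $\sigma^2$. Different calls use independent samples.
\end{assumption}

The upper curvature bound $-1$ fixes the unit of length. Any pinched negative curvature can be rescaled to it.

\subsection{Convergence properties}

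The first theorem is the core of the paper. It needs neither smoothness constants nor a lower curvature bound, and only the average $F$ has to be strongly convex.

\begin{theorem}[Localization]\label{th:loc}
Let $\M$ be a Hadamard manifold with sectional curvature at most $-1$, and let $r\ge1$. Suppose that each $f_i$ is $C^1$ and convex on $\X$, with $\|\grad f_i\|\le G$ there. Suppose that $F$ is $\mu$-strongly convex on $\X$, and let $x^*$ minimize $F$ over $\X$. Run Phase II with $h\ge\max\{4,\log(4G/\mu)\}$ and points $y_1,\dots,y_N\in\X$. Assume that
\begin{equation}\label{eq:acc}
\frac1N\sum_{i=1}^N\Big(f_i(y_i)-\min_\X f_i\Big)\le\mu,\qquad
\frac1N\sum_{i=1}^N|\hat w_i-w_i|\le\mu,\qquad
|\hat s-s_F(z')|\le\mu,
\end{equation}
the last two whenever these estimates are computed. Then Phase II ends after at most $2\lceil\log_2r\rceil$ rounds, and
\[
\dist(z,x^*)\le12h.
\]
\end{theorem}

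Under Assumptions~\ref{as1} and~\ref{as2}, one can always take $G=9L$, and $r\le9\kappa$ (Lemma~\ref{lem:G}). We use the following parameters, where $a=52(1+4b\rho)$ as above:
\begin{equation}\label{eq:param}
\begin{gathered}
h=\log(55\kappa),\qquad K=\lceil24b\kappa\log(128\kappa)\rceil,\qquad \alpha=\frac1{5000bL},\qquad n_\rho=\Big\lceil4\sqrt{a/(\alpha\mu)}\Big\rceil,\\
B_{\rm I}=1+\Big\lceil\frac{1200b\sigma^2}{\mu^2}\Big\rceil,\quad
B_{\rm II}=1+\Big\lceil\frac{200\lceil\log_2r\rceil\sigma^2}{\mu^2}\Big\rceil,\quad
B_\rho=1+\Big\lceil\frac{2\cdot10^6\sqrt{a\alpha\mu}\,\sigma^2}{N\mu^2\rho\,\epsilon}\Big\rceil.
\end{gathered}
\end{equation}

\begin{theorem}[Accelerated communication]\label{th:main}
Let Assumptions~\ref{as1}--\ref{as3} hold, and let $\epsilon\in(0,1)$. With probability at least $9/10$, and with certainty if $\sigma=0$, the output $x$ of Algorithm~\ref{alg} satisfies $F(x)-F(x^*)\le\mu\epsilon^2/2$, and hence $\dist(x,x^*)\le\epsilon$. The number of rounds is
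\[
\bigO\Big(b\sqrt\kappa\,\Big(\sqrt{\log(2\kappa)}+\log\frac1\epsilon\Big)\Big),
\]
with a universal implied constant. The number of stochastic gradients per agent is
\[
\widetilde\bigO\Big(\kappa\Big(1+\frac{\sigma^2}{\mu^2}\Big)+\frac{\sigma^2}{N\mu^2\epsilon^2}\Big).
\]
\end{theorem}

\begin{remark}
The bound on the rounds does not involve $r$, $d$, $N$, $\sigma$ or any measure of heterogeneity. With exact gradients, each agent evaluates $\widetilde\bigO(\kappa)$ gradients, as in gradient descent. The cost identified in~\cite{HM21,CB22} is thus still paid, but it is paid locally, within a single round.
\end{remark}

\subsection{Fixed dimension and convex objectives}

After localization, any local method can take over. We give two further consequences.

\begin{theorem}[Fixed dimension]\label{th:dim}
Let $\M=\Hd$ with $d\ge2$, and let Assumptions~\ref{as2} and~\ref{as3} hold. If Phase III is replaced by the center-of-gravity method, the accuracy guarantee of Theorem~\ref{th:main} is reached in $\bigO(d\log(2\kappa/\epsilon))$ rounds. The batch sizes are polynomial in $d$, $\kappa$, $1/\epsilon$ and $\sigma/\mu$.
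\end{theorem}

\begin{theorem}[Convex objectives]\label{th:cvx}
Let Assumptions~\ref{as1}--\ref{as3} hold with $\mu=0$ and $\sigma=0$, and let $\Delta>0$. A point with $F(x)-F(x^*)\le\Delta$ can be found in
\[
\bigO\Big(\log(2r)+b\sqrt{L/\Delta}\;\log^{3/2}\big(2br+Lr^2/\Delta\big)\Big)
\]
rounds.
\end{theorem}

\begin{remark}
The Euclidean counterpart of Theorem~\ref{th:cvx} requires $\Omega(r\sqrt{L/\Delta})$ rounds in the model of~\cite{AS15}. So for the same $L$, $r$ and $\Delta$, negative curvature can make the federated problem easier.
\end{remark}

\section{Lower Bounds}\label{sec4}

The results of this section are proved in Appendix~\ref{app:D}.

\subsection{Gradient streams}

\begin{definition}\label{def:stream}
A \emph{stream method} with parameters $K,B,\Upsilon\ge1$ acts as follows in round $t$.

The server chooses a point $x_t$, real weights $\omega_t^1,\dots,\omega_t^N$, and positive integers $K_t\le K$ and $B_t\le B$. It uses only the earlier aggregates and randomness that is independent of the objectives and the samples. An absent agent has weight zero.

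Agent $i$ computes $K_t$ mini-batch gradients $g_{t,k}^i$ of size $B_t$, at points of $\W$ chosen by any local rule. The server receives the exact aggregate
\[
\zeta_t=\sum_{i=1}^N\omega_t^i\sum_{k=1}^{K_t}\mathcal T_{t,k}^i\,g_{t,k}^i\in\mathrm T_{x_t}\M.
\]
Each $\mathcal T_{t,k}^i$ is a linear map, fixed by agent $i$ before $g_{t,k}^i$ is drawn, with singular values in $[1/\Upsilon,\Upsilon]$. The output is any function of the server's information.
\end{definition}

This class contains RFedAGS with any retraction and any isometric transport, provided the iterates stay in $\W$. It also allows momentum or any other computation at the server.

\begin{theorem}\label{th:stream}
Let $\M=\Hd$ with $d\ge2$, and let $r\ge6$, $\kappa\ge1+6r$ and $\sigma>0$. Suppose that, on every instance satisfying Assumptions~\ref{as2} and~\ref{as3}, a stream method with $T$ rounds outputs a point within distance $r/2$ of $x^*$ with probability at least $1/2$. Then
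\[
T\ge\frac r{16\log\Xi},\qquad\text{where }\ \Xi=NKB\Upsilon^2(2+6\mu r/\sigma).
\]
If the server sees the $N$ streams separately, then $T\ge r/(16N\log\Xi)$.
\end{theorem}

The proof extends the information argument of~\cite{HM21} from single gradients to streams of any length.

\begin{remark}
Take $r=\kappa/12$ and $\sigma=\mu$, with $N,K,B,\Upsilon$ polynomial in $\kappa$. Stream methods then need $\Omega(\kappa/\log\kappa)$ rounds. For $N=2$ this remains true when the streams are not averaged. With the same oracle and polynomial local work, one upload of local models reduces this to $\bigO(\sqrt{\kappa\log\kappa})$ rounds in every dimension, and to $\bigO(\log\kappa)$ rounds in $\mathbb H^2$.
\end{remark}

\subsection{Optimality of the accelerated rate}

\begin{definition}\label{def:intr}
A deterministic protocol is \emph{coordinate-free} if the following hold.
\begin{enumerate}
\item Every message, and the output, is a finite list of points of $\M$ and real numbers.
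\item Each party computes its messages from $o$ and the messages it has received. Agent $i$ may also use the entire function $f_i$.
\item These rules commute with isometries. That is, if an isometry $\phi$ is applied to $o$ and all received points, and $f_i$ is replaced by $f_i\circ\phi^{-1}$, then the points sent are moved by $\phi$ and the numbers sent are unchanged.
\end{enumerate}
\end{definition}

A tangent vector $v$ at $x$ is sent as the pair $(x,\Exp_xv)$. Message length and local computation are unlimited. Exact proximal steps, Newton steps, control variates, and RFedMaj with exact gradients are all coordinate-free.

\begin{theorem}\label{th:opt}
Let $N=2$, $r\ge1$, $\kappa\ge\max\{256,12r\}$ and $d>T+\lceil\sqrt\kappa\rceil$. There is an instance on $\Hd$ satisfying Assumption~\ref{as2} on which the output $x$ of every coordinate-free protocol with $T$ rounds satisfies
\[
\dist(x,x^*)\ge\exp\big(-19-16T/\sqrt\kappa\big).
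\]
\end{theorem}

For these parameters, the complexity of coordinate-free protocols on high-dimensional hyperbolic space is therefore $\Theta(\sqrt\kappa\log(1/\epsilon))$ whenever $\log(1/\epsilon)\ge\max\{20,\sqrt{\log\kappa}\}$.

\section{Conclusions}\label{sec5}

In pinched negative curvature, local training restores the accelerated communication rate that gradient methods lose, and in fixed-dimensional hyperbolic space it gives an exponential saving. The saving depends on what is uploaded: local models aggregated by a slope-weighted majority achieve it, and gradient streams do not. At constant accuracy, a factor $\sqrt{\log\kappa}$ remains between our upper and lower bounds. Our argument does not cover manifolds that contain flat planes, such as the positive definite matrices.

\appendix

\section{Preliminaries on Hadamard manifolds}\label{app:A}

We use the following standard facts~\cite{BH99,Lee18}. On a Hadamard manifold, geodesics are unique, balls are convex, and each $\Log_x$ is $1$-Lipschitz. The midpoint $m$ of $y$ and $z$ satisfies
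\begin{equation}\label{eq:mid}
\dist(x,m)^2+\tfrac14\dist(y,z)^2\le\tfrac12\dist(x,y)^2+\tfrac12\dist(x,z)^2.
\end{equation}
If the curvature is at most $-1$, each angle of a geodesic triangle is at most the corresponding angle of the triangle in $\mathbb H^2$ with the same side lengths.

If the curvature is at least $-b^2$, the function $\psi=\frac12\dist(\cdot,y)^2$ satisfies
\begin{equation}\label{eq:hess}
\grad\psi(x)=-\Log_xy,\qquad \mathrm{Id}\preceq\Hess\psi(x)\preceq(1+b\dist(x,y))\,\mathrm{Id}.
\end{equation}
Under the same condition, \cite[Lemma~5]{ZS16} and $t\coth t\le1+t$ give, for $v,w\in\mathrm T_x\M$,
\begin{equation}\label{eq:ZS}
\dist(\Exp_xw,\Exp_xv)^2\le(1+b\|v\|)\|w\|^2-2\ip vw+\|v\|^2.
\end{equation}

The \emph{Gromov product} is $(y|z)_x=\frac12(\dist(x,y)+\dist(x,z)-\dist(y,z))$. The definition and the triangle inequality give
\begin{equation}\label{eq:grom}
\dist(x,y)-\dist(z,y)\le(y|z)_x\le\min\{\dist(x,y),\dist(x,z)\},\qquad (y|z)_x+(y|x)_z=\dist(x,z).
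\end{equation}

\section{Additional Discussions}\label{app:B}

\paragraph{Assumptions.}
On $\Hd$, let each $f_i$ be a convex combination of functions $\frac12\dist(\cdot,y)^2$ with $y\in\X$. Then Assumption~\ref{as2} holds with $\mu=1$ and $\kappa=1+6r$. Such Fr\'echet means are therefore computed in $\widetilde\bigO(\min\{\sqrt r,d\})$ rounds.

The majority principle needs strictly negative curvature. In $\mathbb R^2$, take $o=0$ and $f_i(x)=\frac12\|x-re_i\|^2$ for $i=1,2$. Both checkpoints $\tau e_i$ are at distance $\tau/\sqrt2$ from the line through $o$ and $x^*$.

Theorem~\ref{th:stream} uses sampling noise and a lower bound on the singular values of the transport. The analysis in~\cite{HHJM24} assumes only an upper bound. Our theorem is not informative for transports that contract by an exponentially large factor.

\paragraph{Implementation.}
RFedMaj uses $\Exp$, $\Log$ and parallel transport, all of which are explicit on $\Hd$. Each message contains at most one point, tangent vector or number. The server needs the individual models $y_i$, and evaluates~\eqref{MAJ} with $\bigO(N^2)$ distance computations. We count rounds and not bits. The constants have not been optimized, and we report no experiments.

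\section{Proofs of Theorems in Section~\ref{sec3}}\label{app:C}

\subsection{Supporting lemmas}

The first lemma is a classical estimate. It is the only way in which strictly negative curvature enters the upper bounds.

\begin{lemma}\label{lem:angle}
If the curvature is at most $-1$ and $y,z\ne x$, then $\|u_x(y)-u_x(z)\|\le2e^{-(y|z)_x}$.
\end{lemma}
\begin{proof}
Put $A=\dist(x,y)$, $A'=\dist(x,z)$ and $P=(y|z)_x$. Let $\theta$ be the comparison angle at $x$ in $\mathbb H^2$. The hyperbolic law of cosines gives
\[
\sin^2\frac\theta2=\frac{\cosh\dist(y,z)-\cosh(A-A')}{2\sinh A\sinh A'}=\frac{\sinh(A-P)\sinh(A'-P)}{\sinh A\sinh A'}\le e^{-2P}.
\]
By angle comparison, $\|u_x(y)-u_x(z)\|\le2\sin(\theta/2)$.
\end{proof}

The next two lemmas are stated under the hypotheses of Theorem~\ref{th:loc}. Write
\[
D=\dist(o,x^*),\qquad \eta_i=f_i(y_i)-\min_\X f_i,\qquad \delta=2e^{-h}.
\]
Then $\delta<1$ and $2G\delta\le\mu$. By Lemma~\ref{lem:angle}, a Gromov product of at least $h$ forces the two directions to differ by at most $\delta$.

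\begin{lemma}[Majority principle]\label{lem:maj}
Let $0<\tau\le D-3h$. Let $q$ be the point at distance $\tau+2h$ from $o$ on the geodesic from $o$ to $x^*$, and let $\mathcal A=\{i\in I_\tau:\dist(c_i,q)\le4h\}$. Then
\[
\frac1N\sum_{i\in\mathcal A}w_i-\frac1N\sum_{i\notin\mathcal A}w_i>2\mu.
\]
\end{lemma}
\begin{proof}
Along the geodesic from $o$ to $x^*$, the function $F$ is $\mu$-strongly convex and has nonpositive derivative at the endpoint. Hence
\begin{equation}\label{eq:slopeq}
s_F(q)\ge\mu\dist(q,x^*)\ge\mu h.
\end{equation}

We record two upper bounds on slopes at $q$. First, let $x\in\X$ satisfy $\dist(o,x)\le\tau$. By~\eqref{eq:grom}, $(o|x)_q\ge2h$ and $\dist(x,q)\ge2h$. Therefore
\begin{equation}\label{eq:behind}
\|u_q(o)-u_q(x)\|\le\delta.
\end{equation}
Let $f$ be $F$ or one of the $f_i$. Convexity along the geodesic from $q$ to $x$ gives $\ip{\grad f(q)}{u_q(x)}\le-\ip{\grad f(x)}{u_x(q)}$. Together with~\eqref{eq:behind}, this yields
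\begin{equation}\label{eq:mono}
s_f(q)\le-\ip{\grad f(x)}{u_x(q)}+G\delta.
\end{equation}
Second, convexity gives $\ip{\grad f_i(q)}{\Log_qy_i}\le f_i(y_i)-f_i(q)\le\eta_i$. Consequently,
\begin{equation}\label{eq:min}
\dist(q,y_i)\ge h\ \text{ and }\ \|u_q(o)-u_q(y_i)\|\le2\delta\quad\Longrightarrow\quad s_i(q)\le\frac{\eta_i}h+2G\delta.
\end{equation}

Let $\chi_i=1$ for $i\in\mathcal A$ and $\chi_i=-1$ otherwise. We claim that, for every $i$,
\begin{equation}\label{eq:claim}
s_i(q)\le\chi_iw_i+\frac{\eta_i}h+2G\delta.
\end{equation}
If $i\notin I_\tau$, then $w_i=0$, and the claim follows from~\eqref{eq:behind} with $x=y_i$ and from~\eqref{eq:min}.

Now let $i\in I_\tau$, and write $c=c_i$. Then $u_c(y_i)=-u_c(o)$. Also $\dist(c,q)=2h+2(o|q)_c$, so $i\in\mathcal A$ if and only if $(o|q)_c\le h$. There are two cases.

\emph{Case 1: $(y_i|q)_c\ge h$.} Here $\|u_c(q)+u_c(o)\|\le\delta$. Thus~\eqref{eq:mono} gives
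\[
s_i(q)\le s_i(c)+2G\delta\le w_i+2G\delta.
\]
Moreover $\|u_c(q)-u_c(o)\|\ge2-\delta>\delta$. So $(o|q)_c<h$ and $\chi_i=1$, which proves~\eqref{eq:claim}.

\emph{Case 2: $(y_i|q)_c<h$.} By~\eqref{eq:grom}, $(y_i|c)_q=\dist(c,q)-(y_i|q)_c>h$. Hence $\dist(q,y_i)>h$ and $\|u_q(y_i)-u_q(c)\|\le\delta$. By~\eqref{eq:behind} with $x=c$, the hypotheses of~\eqref{eq:min} hold. This proves~\eqref{eq:claim} unless $\chi_i=-1$ and $w_i=s_i(c)>0$. In that remaining situation $(o|q)_c>h$, so $\|u_c(q)-u_c(o)\|\le\delta$. Then~\eqref{eq:mono} gives $s_i(q)\le-w_i+2G\delta$, which again proves~\eqref{eq:claim}.

Finally, average~\eqref{eq:claim} over $i$, and use~\eqref{eq:slopeq}, \eqref{eq:acc} and $h\ge4$:
\[
\frac1N\sum_{i=1}^N\chi_iw_i\ge\mu h-\frac\mu h-\mu>2\mu.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:test}
Consider one pass of the loop in Phase II, with depth $\tau$.
\begin{enumerate}
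\item If $\tau\le D-3h$, the pass accepts.
\item If the pass accepts, then $\dist(z',x^*)\le D-\tau+8h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every tested depth is at least $7h$, so $z'\ne o$.

1. Let $q$ and $\mathcal A$ be as in Lemma~\ref{lem:maj}. By that lemma and~\eqref{eq:acc}, the set $\mathcal A$ carries more than half of the total weight $\sum_i\hat w_i$. Hence $\mathcal A$ is nonempty and each of its elements satisfies~\eqref{MAJ}. Let $j$ be the index that the server selects. Two sets that each carry more than half of the weight must intersect, so $\dist(c_j,q)\le12h$.

We have $\dist(z',c_j)=6h$ and $\dist(z',q)\ge8h$. It follows that $(c_j|q)_{z'}\ge h$. Since $u_{z'}(c_j)=-u_{z'}(o)$, we get $\|u_{z'}(q)+u_{z'}(o)\|\le\delta$. Now~\eqref{eq:mono} with $f=F$ and $x=z'$, together with~\eqref{eq:slopeq}, gives
\[
s_F(z')\ge s_F(q)-2G\delta\ge\mu h-\mu\ge3\mu.
\]
Thus $\hat s\ge2\mu$.

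2. Acceptance implies $s_F(z')\ge\mu$. Suppose that $(o|x^*)_{z'}\ge h$. Then $z'\neq x^*$, and
\[
s_F(z')\le\ip{\grad F(z')}{u_{z'}(x^*)}+G\delta\le G\delta\le\mu/2,
\]
because $F$ is convex and $F(x^*)\le F(z')$. This is a contradiction. Hence $(o|x^*)_{z'}<h$, which says that $\dist(z',x^*)<D-(\tau-6h)+2h$.
\end{proof}

The remaining lemmas are stated under Assumptions~\ref{as1}--\ref{as3}. The first shows that curvature by itself bounds the gradients. A related bound on the optimality gap in $\Hd$ appears in~\cite{CB23}.

\begin{lemma}\label{lem:G}
We have $\|\grad f_i\|\le9L$ on $\X$ for every $i$, and $r\le9\kappa$.
\end{lemma}
\begin{proof}
Let $f=f_i$, $x\in\X$ and $g=\grad f(x)\ne0$. Note that $\Ball(x,2)\subset\W$. Choose orthonormal vectors $v_+,v_-$ that both make an angle $\pi/4$ with $g$, and put $y_\pm=\Exp_x(2v_\pm)$. Let $\ell=\dist(y_+,y_-)$, and let $m$ be the midpoint of $y_+$ and $y_-$. Lemma~\ref{lem:angle} gives $4-\ell\le\log2$. By~\eqref{eq:mid}, $\dist(x,m)^2\le4-\ell^2/4\le2\log2$. Convexity and smoothness give
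\[
f(x)+\sqrt2\,\|g\|\le\frac{f(y_+)+f(y_-)}2\le f(m)+\frac{L\ell^2}8\le f(x)+\|g\|\dist(x,m)+\frac L2\Big(\dist(x,m)^2+\frac{\ell^2}4\Big).
\]
Thus $(\sqrt2-\sqrt{2\log2})\|g\|\le2L$, and so $\|g\|\le9L$.

Some $x\in\X$ has $\dist(x,x^*)\ge r$. At that point, $\mu r\le\|\grad F(x)\|\le9L$.
\end{proof}

The next lemma is a noisy version of the linear convergence of projected Riemannian gradient descent~\cite[Proposition~6]{MRCP23}.

\begin{lemma}\label{lem:local}
With the parameters~\eqref{eq:param}, Phase I gives $\E[f_i(y_i)-\min_\X f_i]\le\mu/100$ for every $i$.
\end{lemma}
\begin{proof}
Write $f=f_i$, and let $y^*$ minimize $f$ over $\X$. Consider one step from $x$, with mini-batch gradient $g=\grad f(x)+\xi$. Put
\[
\tilde x=\Exp_x\Big(-\frac g{2L}\Big),\quad x^+=\Pi_\X(\tilde x),\quad v=\Log_xx^+,\quad \theta=\frac1{12b\kappa},\quad w=\theta\Log_xy^*.
\]
Since $\Exp_xw\in\X$, we have $\|v+g/(2L)\|\le\dist(x^+,\tilde x)\le\dist(\Exp_xw,\tilde x)$. Squaring and applying~\eqref{eq:ZS} gives
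\[
\ip gv+L\|v\|^2\le\ip gw+\Big(L+\frac b2\|g\|\Big)\|w\|^2.
\]
Smoothness and Young's inequality give $f(x^+)\le f(x)+\ip gv+L\|v\|^2+\|\xi\|^2/(2L)$. Conditionally on $x$, we have $\E\|g\|\le9L+\sigma/\sqrt{B_{\rm I}}\le10L$. Hence
\[
\E[f(x^+)\mid x]\le f(x)+\ip{\grad f(x)}w+6bL\|w\|^2+\frac{\sigma^2}{2LB_{\rm I}}\le f(x)-\theta\big(f(x)-f(y^*)\big)+\frac{\sigma^2}{2LB_{\rm I}}.
\]
The last step uses strong convexity and $6bL\theta=\mu/2$. By Lemma~\ref{lem:G}, the initial gap is at most $9Lr\le81\kappa^2\mu$. After $K$ steps the expected gap is at most
\[
81\kappa^2\mu\,e^{-\theta K}+\frac{6b\sigma^2}{\mu B_{\rm I}}\le\frac\mu{200}+\frac\mu{200}.\qedhere
\]
\end{proof}

The last lemma analyzes~\eqref{eq:stage}, using a discrete form of the energies in~\cite{SBC16,AOBL20}.

\begin{lemma}\label{lem:stage}
Let $0<\rho\le r$, $\alpha\le1/(4L)$ and $a=52(1+4b\rho)$. Suppose that
\begin{equation}\label{eq:start}
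\dist(x_0,x^*)\le\rho\qquad\text{and}\qquad2\alpha\big(F(x_0)-F(x^*)\big)\le\rho^2/a.
\end{equation}
Then, with probability at least $1-330\alpha^2\sigma^2(a+n)^3/(NBa\rho^2)$, the routine $\textsc{Stage}(x_0,\rho,n,B)$ stays in $\W$ and returns a point $x_n$ with
\[
F(x_n)-F(x^*)\le\frac{2a\rho^2}{\alpha(a+n)^2}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal U=\Ball(x^*,4\rho)\subset\W$, $\psi=\frac12\dist(\cdot,x^*)^2$ and $H=1+4b\rho=a/52$. By~\eqref{eq:hess}, $0\preceq\Hess\psi\preceq H\,\mathrm{Id}$ on $\mathcal U$. Put $e(x)=2\alpha(F(x)-F(x^*))$. For a state $(x,v)$ at time $t\ge a$ with $x\in\mathcal U$, define
\[
m=\ip v{\grad\psi(x)},\qquad E=t^2\big(e(x)+\|v\|^2\big)+4tm+4(a-1)\psi(x).
\]
Since $4t|m|\le\frac12t^2\|v\|^2+8\dist(x,x^*)^2$ and $a\ge52$,
\begin{equation}\label{eq:Elow}
E\ge t^2e(x)+\tfrac12t^2\|v\|^2+a\dist(x,x^*)^2.
\end{equation}
By~\eqref{eq:start}, the initial energy is at most $3a\rho^2$.

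\emph{One step.} Put $\xi=\alpha(g-\grad F(\bar x))$ and $\lambda=\alpha\|g\|$. Assume that $x\in\mathcal U$, $E\le4a\rho^2$ and $\|\xi\|\le\rho/2$. By~\eqref{eq:Elow}, $\dist(x,x^*)\le2\rho$ and $\|v\|\le\sqrt{8a}\,\rho/t\le\rho/2$. Hence $\dist(\bar x,x^*)\le5\rho/2$ and $\lambda\le5\rho/8+\rho/2$. So $\bar x$ and $x^+$ lie in $\mathcal U$.

Smoothness and $\alpha L\le1/4$ give
\begin{equation}\label{eq:s0}
e(x^+)\le e(\bar x)-2\lambda^2+2\ip\xi{\alpha g}+\tfrac14\lambda^2\le e(\bar x)-\tfrac54\lambda^2+2\|\xi\|^2.
\end{equation}
Since $\Log_{\bar x}x=-\bar v$, convexity gives $e(\bar x)\le e(x)+2\alpha\ip{\grad F(\bar x)}{\bar v}$. Adding $\|v^+\|^2=\|\bar v-\alpha g\|^2$, we obtain
\begin{equation}\label{eq:s1}
e(x^+)+\|v^+\|^2\le e(x)+\beta^2\|v\|^2-\tfrac14\lambda^2-2\ip\xi{\bar v}+2\|\xi\|^2.
\end{equation}
Let $\Lambda=\alpha\ip{\grad F(\bar x)}{\grad\psi(\bar x)}$. By convexity, $2\Lambda\ge e(\bar x)\ge0$. Put $R=\|v\|^2+\lambda^2$. Apply the Hessian bound for $\psi$ along the two geodesics of the step, and use $\|v^+\|\le\|v\|+\lambda$. This gives
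\begin{align}
m^+&\le\beta m-\Lambda-\ip\xi{\grad\psi(\bar x)}+H\big(\|v\|^2+\lambda\|v^+\|\big)\le\beta m-\Lambda-\ip\xi{\grad\psi(\bar x)}+\tfrac32HR,\label{eq:s2}\\
\psi(x^+)&\le\psi(x)+\beta m-\ip\xi{\grad\psi(\bar x)}+\tfrac12HR.\label{eq:s3}
\end{align}
By~\eqref{eq:s0} and $\|v^+\|^2\le2R$, we also have
\begin{equation}\label{eq:s4}
e(x^+)+\|v^+\|^2\le2\Lambda+2\|\xi\|^2+2R.
\end{equation}

Add~\eqref{eq:s1}, \eqref{eq:s2}, \eqref{eq:s3} and~\eqref{eq:s4} with weights $t^2$, $4(t+1)$, $4(a-1)$ and $2t+1$. The left side is the new energy $E^+$. On the right side, $m$ has coefficient $4(t+a)\beta=4t$, and $\Lambda$ has coefficient $-2$. The coefficient of $R$ is at most
\[
H(10t+2a+6)\le13Ht=at/4.
\]
This term is absorbed, because $t^2(1-\beta^2)\ge at/2$ and $t^2/4\ge at/4$. Therefore
\begin{equation}\label{eq:step}
E^+\le E-\ip\xi Z+3t^2\|\xi\|^2,\qquad\text{where }\ Z=2t^2\bar v+4(t+a)\grad\psi(\bar x).
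\end{equation}
The vector $Z$ is determined before $g$ is drawn, and $\|Z\|\le t\rho(2\sqrt{8a}+20)\le9t\rho\sqrt a$.

\emph{All steps.} Index the steps by $k=0,\dots,n-1$, with $t_k=a+k$. Let $\iota_k$ be the indicator of the event that $x_j\in\mathcal U$ and $E_j\le4a\rho^2$ for all $j\le k$. Put $V=\alpha^2\sigma^2(a+n)^3/(NB)$. The partial sums of $\iota_k\ip{\xi_k}{Z_k}$ form a martingale with second moment at most $81a\rho^2V$. By Doob's inequality, they all have absolute value at most $a\rho^2/2$, except with probability $324V/(a\rho^2)$. By Markov's inequality, $3\sum_k\iota_kt_k^2\|\xi_k\|^2\le a\rho^2/2$, except with probability $6V/(a\rho^2)$.

Suppose that both bounds hold and that $\iota_k=1$. The second bound gives $\|\xi_j\|\le\rho/2$ for all $j\le k$. So~\eqref{eq:step} applies to these steps, $x_{k+1}\in\mathcal U$, and $E_{k+1}\le3a\rho^2+a\rho^2$. By induction, $E_n\le4a\rho^2$. The conclusion follows from~\eqref{eq:Elow}.
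\end{proof}

\subsection{Proof of Theorem~\ref{th:loc}}

\begin{proof}
The loop maintains the two inequalities
\[
\dist(z,x^*)\le D-k_-h+8h\qquad\text{and}\qquad D<(k_++3)h.
\]
They hold at the start, because $z=o$, $k_-=6$ and $D\le r\le k_+h$. An accepting pass preserves the first by part 2 of Lemma~\ref{lem:test}. A rejecting pass preserves the second by part 1. At the end $k_+=k_-+1$, and the two inequalities give $\dist(z,x^*)\le12h$.

Initially $k_+-k_-\le r$. So there are at most $\lceil\log_2r\rceil$ passes, each of at most two rounds.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
\emph{Phases I and II.} By Lemma~\ref{lem:G}, the value $h=\log(55\kappa)$ is admissible in Theorem~\ref{th:loc}. By Lemma~\ref{lem:local} and Markov's inequality, the first condition in~\eqref{eq:acc} fails with probability at most $1/100$. The left side of each of the other two conditions has conditional second moment at most $\sigma^2/B_{\rm II}$. There are at most $2\lceil\log_2r\rceil$ such conditions, so one of them fails with probability at most $1/100$. Hence, with probability at least $49/50$, Phase III starts at a point $x_0\in\X$ with
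\[
\dist(x_0,x^*)\le\rho_0:=\min\{r,12h\}.
\]

\emph{Phase III.} The stages have radii $\rho_j=2^{-j}\rho_0>\epsilon$ for $0\le j<J=\lceil\log_2(\rho_0/\epsilon)\rceil$. Let $a_j$ be the corresponding values of $a$. Since $1\le\rho_0\le9\kappa$,
\begin{equation}\label{eq:abound}
a_j\le260b\rho_0\le5000b\kappa=1/(\alpha\mu).
\end{equation}
The first stage satisfies~\eqref{eq:start}, because Lemma~\ref{lem:G} gives
\[
2\alpha\big(F(x_0)-F(x^*)\big)\le18\alpha L\rho_0\le\frac{\rho_0}{260b}\le\frac{\rho_0^2}{a_0}.
\]
If stage $j$ satisfies~\eqref{eq:start} and succeeds, then by the choice of $n_\rho$ its output satisfies $F(x)-F(x^*)\le\mu\rho_{j+1}^2/2$. Strong convexity and~\eqref{eq:abound} then give~\eqref{eq:start} for stage $j+1$. The last stage gives the stated accuracy.

By~\eqref{eq:abound}, $a_j+n_{\rho_j}\le6\sqrt{a_j/(\alpha\mu)}$. So stage $j$ fails with conditional probability at most
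\[
\frac{330\cdot216\,\sqrt{a_j\alpha\mu}\;\sigma^2}{NB_{\rho_j}\mu^2\rho_j^2}\le\frac\epsilon{25\rho_j}.
\]
These probabilities sum to at most $2/25$, and $1/50+2/25=1/10$. If $\sigma=0$, no failure can occur.

\emph{Cost.} Phases I and II take $\bigO(\log(2\kappa))$ rounds. Phase III takes
\[
\sum_{j<J}n_{\rho_j}=\bigO\Big(\sqrt{b\kappa}\sum_{j<J}\big(1+\sqrt{b\rho_j}\big)\Big)=\bigO\Big(b\sqrt\kappa\,\big(\sqrt h+\log(1/\epsilon)\big)\Big)
\]
rounds. In the first two phases each agent uses $\widetilde\bigO(\kappa(1+\sigma^2/\mu^2))$ samples. In stage $j$ it uses $\bigO(n_{\rho_j}+a_j\sigma^2/(N\mu^2\rho_j\epsilon))$ samples. Finally, $\sum_{j<J}a_j/\rho_j=\bigO(1/\epsilon+bJ)$, which gives the stated total.
\end{proof}

\subsection{Proof of Theorem~\ref{th:dim}}

\begin{proof}
Let $x_0$ and $\rho_0$ be as in the previous proof, and assume that localization has succeeded. As in~\cite{CMB23}, we work in the Klein model centered at $x_0$. There $\Hd$ is the open unit ball of $\mathbb R^d$, and geodesics are straight segments. Put $\lambda=\epsilon/(4\kappa)$ and $\nu=\mu\lambda/4$.

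Start with the convex body $\Ball(x_0,\rho_0+1)\subset\W$. In each round, let $x$ be the Euclidean centroid of the current body, and obtain an averaged mini-batch gradient $g$ of $F$ at $x$. Assume for now that $\|g-\grad F(x)\|\le\nu$.

If $\|g\|\le\mu\epsilon/2$, output $x$. Then $F(x)-F(x^*)\le\|\grad F(x)\|^2/(2\mu)\le\mu\epsilon^2/2$.

Otherwise, intersect the body with $\{y:\ip g{\Log_xy}\le0\}$. In the Klein model this is a half-space with $x$ on its boundary. By Gr\"unbaum's theorem~\cite{Gru60}, such a cut through the centroid retains at most a fraction $1-1/e$ of the Euclidean volume.

No cut removes a point $y\in\Ball(x^*,\lambda/(2\kappa))$. Indeed, when a cut is made, $\|\grad F(x)\|\ge\mu\epsilon/4$, so $\dist(x,x^*)\ge\lambda$. Hence $F(y)\le F(x^*)+\mu\lambda^2/2\le F(x)$ and $\dist(x,y)\ge\lambda/2$. Strong convexity then gives
\[
\ip g{\Log_xy}\le\nu\dist(x,y)-\frac\mu2\dist(x,y)^2\le0.
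\]

On the initial body, the hyperbolic volume density is at most $\cosh^{d+1}(\rho_0+1)$. So the retained ball has Euclidean volume at least $(\lambda/(2\kappa))^de^{-(d+1)(\rho_0+1)}$ times that of the unit ball. The method therefore stops within $T=\bigO(d(\rho_0+\log(2\kappa/\epsilon)))=\bigO(d\log(2\kappa/\epsilon))$ rounds.

With batch size $1+\lceil25T\sigma^2/\nu^2\rceil$, Chebyshev's inequality shows that all gradient errors are at most $\nu$, except with probability $1/25$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:cvx}}

\begin{proof}
Add $\frac{\mu'}2\dist(\cdot,o)^2$ to every $f_i$, with $\mu'=\min\{\Delta/r^2,\,L/(6br)\}$. Let $F'$ be the new average, and let $x'$ minimize it over $\W$. From $F'(x')\le F'(x^*)$ and $F(x')\ge F(x^*)$ we get $\dist(o,x')\le r$. So $x'$ is interior to $\W$ and is a critical point. By~\eqref{eq:hess}, the new problem satisfies Assumption~\ref{as2} with constants $\mu'$ and $2L$. For this problem $h=\bigO(\log(2br+Lr^2/\Delta))$.

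Run Phases I and II, followed by a single stage of radius $\rho_0\le12h$ and length $n$. Condition~\eqref{eq:start} holds as in the proof of Theorem~\ref{th:main}. Lemma~\ref{lem:stage} gives
\[
F(x_n)-F(x^*)\le F'(x_n)-F'(x')+\frac{\mu'r^2}2\le\bigO\Big(\frac{b^2Lh^3}{n^2}\Big)+\frac\Delta2.
\]
It suffices to take $n=\bigO(1+bh^{3/2}\sqrt{L/\Delta})$.
\end{proof}

\section{Proofs of Theorems in Section~\ref{sec4}}\label{app:D}

\subsection{Proof of Theorem~\ref{th:stream}}

\begin{proof}
Draw $x^*$ uniformly from $\X$, and let $f_i=\frac\mu2\dist(\cdot,x^*)^2$ for all $i$. By~\eqref{eq:hess}, Assumption~\ref{as2} holds. Also $\|\grad f_i\|\le6\mu r$ on $\W$. Let the oracle add Gaussian noise with covariance $(\sigma^2/d)\,\mathrm{Id}$.

\emph{Information per round.} Condition on the server's information at the start of round $t$, including its choices for that round. If all weights vanish, the server learns nothing. Otherwise rescale so that $\max_i|\omega_t^i|=1$, and let agent $i_0$ attain the maximum. Then
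\[
\E\|\zeta_t\|^2\le M:=(NK\Upsilon)^2(6\mu r+\sigma)^2.
\]
So the differential entropy of $\zeta_t$ is at most $\frac d2\log(2\pi eM/d)$.

Now condition also on $x^*$ and on all randomness up to the end of round $t$, except the noise in the last mini-batch of agent $i_0$. Then $\zeta_t$ is Gaussian with covariance at least $\sigma^2/(dB\Upsilon^2)\,\mathrm{Id}$. Conditioning does not increase entropy. Hence the mutual information between $x^*$ and $\zeta_t$, given the server's information, is at most
\[
\frac d2\log\frac{MB\Upsilon^2}{\sigma^2}\le d\log\Xi.
\]
By the chain rule, the output $\hat x$ satisfies $I(x^*;\hat x)\le Td\log\Xi$.

\emph{Information needed.} The volume of a ball of radius $\rho$ is proportional to $\int_0^\rho\sinh^{d-1}t\,\mathrm dt$, and $\sinh(t+r/2)\ge e^{r/2}\sinh t$. So if $\hat x$ and $x^*$ were independent, the event $\dist(\hat x,x^*)\le r/2$ would have probability at most $e^{-(d-1)r/2}\le e^{-dr/4}$. Its actual probability is at least $1/2$. The data-processing inequality for relative entropy gives
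\[
I(x^*;\hat x)\ge\frac12\cdot\frac{dr}4-\log2\ge\frac{dr}{16},
\]
where we used $dr\ge12$. This proves the first bound.

If the streams are seen separately, apply the entropy estimate to each of them, conditioning on everything except the $N$ independent last mini-batch noises. The information per round is then at most $Nd\log\Xi$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:opt}}

The instance is a hyperbolic version of the two-agent chain of~\cite{AS15}, and symmetry replaces the span assumption. Its building block, $\log\cosh$ of the distance to a totally geodesic submanifold, is also used in~\cite{Cri26}.

\begin{proof}
\emph{The instance.} Use the hyperboloid model, with points $x=(x_0,\vec x)$, where $\vec x=(x_1,\dots,x_d)$ and $x_0=\sqrt{1+|\vec x|^2}$. Let $o=(1,0)$. Put $n=\lceil\sqrt\kappa\rceil$, and define $\varphi>0$ by $\tanh\varphi=\vartheta:=1/\sqrt{8n}$. Consider the linear forms
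\[
\ell_0=x_0\sinh\varphi-x_1\cosh\varphi,\qquad \ell_j=(x_j-x_{j+1})/\sqrt2\quad(1\le j<d).
\]
Let $Q_1=\sum_{j\text{ odd}}\ell_j^2$ and $Q_2=\sum_{j\text{ even}}\ell_j^2$, and set
\[
f_i=\frac L4\log(1+Q_i)+\frac\mu2\dist(\cdot,o)^2\qquad(i=1,2).
\]
The forms of a given parity are Lorentz products with orthonormal spacelike vectors. Hence $Q_i=\sinh^2s$, where $s$ is the distance to their common zero set, a totally geodesic submanifold. The eigenvalues of $\Hess s$ lie in $\{0,\tanh s,\coth s\}$. So the Hessian of $\frac12\log(1+Q_i)=\log\cosh s$ has eigenvalues in $\{\cosh^{-2}s,\tanh^2s,1\}\subset[0,1]$. By~\eqref{eq:hess}, the eigenvalues of $\Hess f_i$ on $\W$ lie between $\mu$ and $L/2+\mu(1+5r)\le L$.

Let $x^*$ be the global minimizer of $F$, and let $D=\dist(o,x^*)$. Consider the point with $x_j=x_0\vartheta\max\{0,1-(j-1)/n\}$. It satisfies $|\vec x|^2\le x_0^2/8$, so $|\vec x|^2\le1/7$. It also has $\ell_0=0$ and $Q_1+Q_2\le1/(14n^2)$. Therefore
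\begin{equation}\label{eq:Fstar}
2F(x^*)\le\frac L{56n^2}+\frac\mu7\le\mu.
\end{equation}
Thus $D\le1\le r$, and Assumption~\ref{as2} holds. Moreover $1+Q_i(x^*)\le e^{4/\kappa}\le2$.

\emph{One coordinate per round.} For $k\ge0$, let $\phi_k$ be the isometry that changes the sign of $x_j$ for all $j>k$. Its fixed set is $S_k=\{x:x_j=0\text{ for }j>k\}$, and it preserves $\ell_j^2$ for every $j\ne k$. So each $f_i$ is invariant under at least one of $\phi_k$ and $\phi_{k+1}$. Both isometries fix $S_k$ pointwise.

By Definition~\ref{def:intr}, an agent that has received only points of $S_k$ can send only points of $S_{k+1}$. Likewise, a server that has received only points of $S_k$ can send only points of $S_k$. Since $S_0=\{o\}$, the output after $T$ rounds lies in $S_T$.

\emph{The coordinates of the minimizer.} From now on all quantities are evaluated at $x^*$. Let $\omega_j=L/(2(1+Q_i))\in[L/4,L/2]$, where $Q_i$ is the sum that contains $\ell_j^2$. The gradient of $2F$ with respect to $\vec x$ vanishes:
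\begin{equation}\label{eq:stat}
\sum_{j=0}^{d-1}\omega_j\ell_j\nabla\ell_j+m_0\vec x=0,\qquad m_0=\frac{2\mu D}{\sinh D\cosh D}\in(0,2\mu],
\end{equation}
with $m_0=2\mu$ if $D=0$. Put $J_0=\omega_0\ell_0\cosh\varphi$, $J_j=\omega_j(x_j-x_{j+1})/2$ for $1\le j<d$, and $J_d=0$. With $m=m_0+J_0\vartheta/x_0$, equation~\eqref{eq:stat} reads
\begin{equation}\label{eq:rec}
J_{j-1}=J_j+mx_j\qquad(1\le j\le d).
\end{equation}
Taking the inner product of~\eqref{eq:stat} with $\vec x$ gives
\[
\frac{J_0\vartheta}{x_0}=\sum_{j=0}^{d-1}\omega_j\ell_j^2+m_0|\vec x|^2=\sum_{i=1}^2\frac{LQ_i}{2(1+Q_i)}+2\mu D\tanh D\le4F(x^*)\le2\mu.
\]
The middle expression is positive, because $\ell_0$ and $\vec x$ cannot both vanish. Hence $J_0>0$ and $0<m\le4\mu$. Solving~\eqref{eq:rec} backward from $j=d$ shows that $x_1,\dots,x_d$ and $J_0,\dots,J_{d-1}$ are all positive multiples of $x_d$. It follows that $x_1>\dots>x_d>0$.

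Let $A=\sqrt{\mu L}$. We show by backward induction that $J_j\le Ax_j$ for $1\le j\le d$. This is clear for $j=d$. If it holds for some $j\ge2$, then $J_{j-1}\le(A+4\mu)x_j$, and so
\[
\frac{x_{j-1}}{J_{j-1}}=\frac{x_j}{J_{j-1}}+\frac2{\omega_{j-1}}\ge\frac1{A+4\mu}+\frac4L\ge\frac1A.
\]
Since $\kappa\ge256$, we obtain
\[
x_{j+1}=x_j-\frac{2J_j}{\omega_j}\ge\Big(1-\frac8{\sqrt\kappa}\Big)x_j\ge e^{-16/\sqrt\kappa}\,x_j\qquad(1\le j<d).
\]
Also $\ell_0\le J_0/\omega_0\le4(A+4\mu)x_1/L\le x_1$. Thus $\sinh\varphi\le\ell_0+x_1\cosh\varphi\le2x_1\cosh\varphi$, that is, $x_1\ge\vartheta/2$. Using $n-1\le\sqrt\kappa$, we conclude that
\[
\sinh^2\dist(x^*,S_T)=\sum_{j>T}x_j^2\ge n\,x_{T+n}^2\ge\frac1{32}\exp\Big(-32-\frac{32T}{\sqrt\kappa}\Big).
\]
Finally, $\dist(x^*,S_T)\le D\le1$, and $\sinh t\le2t$ on $[0,1]$. Since $2\sqrt{32}\le e^3$, the theorem follows.
\end{proof}

\end{document}
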